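# The Cost of Carrying Nonbinding Constraints in Multiplier Methods for Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider strongly convex programs with $m$ nonlinear convex constraints, each with a self-concordant barrier of parameter $\nu$, of which at most $p$ are binding. A round consists of simultaneous exact minimizations of augmented Lagrangians. Starting from an upper bound on the optimal multipliers, we halve a bound on the dual error every $O(p\nu^4\log^3(2m\nu))$ rounds, with at most $m$ minimizations per round, whatever the dimension. If the objective is accessible only through such minimizations, polynomially many per round, then $\Omega(p)$ rounds are necessary. This holds for ball-constrained programs that would take $O(\sqrt p\log p)$ rounds if their nonbinding constraints were deleted.

---

In [8] Murphy studied a multiplier method whose subproblems are as smooth as the data. He noted a drawback: every constraint, binding or not, stays in the subproblem. His rate of convergence is asymptotic, as are the later rates of Tseng and Bertsekas [13], so it does not say what the nonbinding constraints cost. We determine this cost, in sequential multiplier updates and up to logarithmic factors, for the class of methods described below.

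We write the nonlinear program NLP in conic form:

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad -g_i(x)\in K_i^*,\qquad i=1,\dots,m. \tag{1}$$

Here $g_i$ is an affine map into a Euclidean space of any dimension, $K_i$ is a closed pointed convex cone with interior, and $K_i^*$ is its dual. Constraint $i$ is *binding* if $-g_i(x^*)$ lies on the boundary of $K_i^*$ at the solution $x^*$. The multipliers $z=(z_1,\dots,z_m)$ range over $K=K_1\times\dots\times K_m$. The dual problem is to minimize over $K$ the convex function

$$h(z)=-\min_x L(x,z),\qquad L(x,z)=f(x)+\sum_i\langle z_i,g_i(x)\rangle .$$

A *query* specifies vectors $\lambda_i$ and positive semidefinite matrices $D_i$. Its answer is the unconstrained minimizer $x$ of

$$f(x)+\sum_{i=1}^m\Big[\langle\lambda_i,g_i(x)\rangle+\tfrac12\langle g_i(x),D_i\,g_i(x)\rangle\Big], \tag{2}$$

together with $f(x)$. The function (2) is as smooth as $f$. If $f$ is quadratic, a query is one linear system, and every Newton step on a convex penalty or barrier function with one term per constraint is a query. A *round* is a set of queries made simultaneously. Arithmetic and answers are exact.

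We make the following assumptions.

1. The function $f$ is finite and strongly convex with modulus $\mu>0$.
2. Each $K_i$ has a logarithmically homogeneous self-concordant barrier $F_i$ with parameter $\nu\ge1$.
3. $L$ has a saddle point $(x^*,u)$ on $\mathbb R^n\times K$, and $S=\{i:u_i\ne0\}$ has at most $p$ elements, where $1\le p\le m$. Put $h^*=h(u)$.
4. We are given $p$, a point $z^0\in\operatorname{int}K$ with $z^0-u\in K$, and a positive number $\eta_0\ge h(z^0)-h^*$.

Only binding constraints can belong to $S$. Convex quadratic and second-order cone constraints have $\nu=2$ in every dimension. Any convex constraint with a self-concordant barrier of parameter $\vartheta$ can be put in the form (1) with $\nu=O(\vartheta)$ [10]. We do not assume strict complementarity, linear independence or unique multipliers.

Under these assumptions, Theorem 1 reaches dual error $\varepsilon$ in $O(p\nu^4\log^3(2m\nu)\log(\eta_0/\varepsilon))$ rounds of at most $m$ queries. Theorem 2 shows that the factor $p$ is necessary when $f$ is known only through queries and each round has polynomially many of them.

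For comparison, interior-point methods take $O(\sqrt{m\nu})$ steps to halve the error [10], and redundant constraints can indeed slow them [5]. Lee and Sidford [7] replaced $m$ by the number of variables for linear programs, and Song and Zhang [11] did so for semidefinite programs. These bounds, and those for Clarkson's sampling method [3], grow polynomially with the dimension even when $p$ is small. The closest earlier result is due to Graur, Jiang and Sidford [6]. They minimize a submodular function with a $p$-sparse minimizer in parallel depth $p^7$ times logarithmic factors.

From [6] we take the ideas of truncating updates and of running one subproblem for each element. Our inner algorithm is a form of reweighted least squares [4], and we count the growth of its weights on $S$ as in [3]. The main difficulty is that the multiplier of a curved constraint is a vector of unbounded dimension, typically on the boundary of its cone. We handle this with matrix weights, which we now describe.

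Write $a\preceq b$ when $b-a$ lies in the relevant cone, or is a positive semidefinite matrix. A vector in block $i$ is identified with its extension by zero. For one cone $K_i$, its barrier $F$ and an interior point $w$, put

$$\|d\|_w^2=\langle d,\nabla^2F(w)d\rangle,\qquad \ell_w(d)=-\langle\nabla F(w),d\rangle .$$

We use the following standard facts [10, Chapter 2]. First,

$$F(tw)=F(w)-\nu\log t,\qquad \ell_w(w)=\|w\|_w^2=\nu,\qquad \|e\|_w\le\ell_w(e)\quad(e\in K_i). \tag{3}$$

In particular $F$ is nonincreasing in the order $\preceq$. Second, $\|d\|_w\le1$ implies $w+d\in K_i$. Third, if $r=\|d\|_w\le\frac12$, then

$$F(w+d)\le F(w)-\ell_w(d)+r^2,\qquad \nabla^2F(w+d)\succeq(1-r)^2\nabla^2F(w). \tag{4}$$

The first two facts give

$$e\preceq\ell_w(e)\,w\qquad(e\in K_i). \tag{5}$$

Fix $U\in\operatorname{int}K_i$ and define

$$M(w)=\nabla^2F(w)^{-1}\,\#\,\nabla^2F(U)^{-1},$$

where $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ is the matrix geometric mean.

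**Lemma 1.** *For $s\in K_i^*$, $t>0$ and any $d$,*

$$\langle s,M(w)s\rangle\le\langle s,w\rangle\langle s,U\rangle,\qquad \langle d,M(w)^{-1}d\rangle\le\|d\|_w\|d\|_U,\qquad M(tw)=tM(w).$$

*If $r=\|d\|_w\le\frac12$, then $M(w+d)\preceq(1+2r)M(w)$.*

**Proof.** The geometric mean is monotone in each argument, commutes with inversion, and satisfies $(tA)\#B=\sqrt t\,(A\#B)$ [1, Chapter 4]. Simultaneous diagonalization and the Cauchy–Schwarz inequality give

$$\langle s,(A\#B)s\rangle^2\le\langle s,As\rangle\langle s,Bs\rangle .$$

The unit $\|\cdot\|_w$-ball about $w$ lies in $K_i$, so $\langle s,\nabla^2F(w)^{-1}s\rangle\le\langle s,w\rangle^2$, and likewise at $U$. This proves the first claim. The displayed inequality applied to the Hessians proves the second. The remaining claims follow from $\nabla^2F(tw)=t^{-2}\nabla^2F(w)$, from (4), and from $(1-r)^{-1}\le1+2r$. ∎

We now give the inner algorithm. Its input consists of

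- points $U_i\in\operatorname{int}K_i$;
- a point $\bar y\in K$ with $\bar y_i\preceq4U_i$ for all $i$;
- a function $H$, equal to a positive multiple of $h$ plus an affine function, with $H(\bar y)\le1$.

It looks for a point at which $H$ is negative enough to pay for that point's distance from $K$. Write $\ell_i=\ell_{U_i}$, and let $M_i$ be defined from $F_i$ and $U_i$. Set

$$\Lambda=40\log(2m\nu),\quad \alpha=\frac{2^{-14}}{p\nu},\quad \kappa=\frac1{40\nu\Lambda},\quad \theta=\frac{\kappa\alpha}{32\nu},\quad \Gamma=\frac{27m\nu^2}{\kappa},\quad N=\Big\lceil\frac{3\Lambda}\theta\Big\rceil .$$

Then $2\Gamma/\alpha\le e^\Lambda$ and $N=O(p\nu^3\Lambda^2)$.

For each $i$ the algorithm keeps a center $w_i\in\operatorname{int}K_i$ and a positive definite matrix $C_i$. Initially $w_i=U_i$ and $C_i=\kappa M_i(U_i)$. Their values at iteration $k=0,1,\dots$ define

$$P_k(z)=\sum_i\psi_i(z_i;w_i,C_i),\qquad \psi_i(z_i;w,C)=\langle z_i-w,C^{-1}(z_i-w)\rangle+\alpha\ell_i(w).$$

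Put $z^{(-1)}=\bar y$.

**Step 1:** Let $z^{(k)}$ minimize $H+P_k$ without constraints, and let $G_k$ be the minimum. If $H(z^{(k)})+\frac12P_k(z^{(k)})\le0$, go to Step 3. Otherwise report failure if $k=N$, and go to Step 2 if $k<N$.

**Step 2:** For each $i$, put $\rho_i=C_i^{-1}(z_i^{(k)}-w_i)$. Choose $e_i$ maximizing $\langle\rho_i,e\rangle$ to within $\alpha$ over the compact set $\{e\in K_i:\ell_i(e)=1\}$, and put $v_i=\langle\rho_i,e_i\rangle$. Set

$$r_i=0\ \text{ if }v_i<\alpha,\qquad r_i=\tfrac12\min(1,\kappa v_i)\ \text{ otherwise}.$$

Set $\gamma_i=1-\theta$ if multiplying $(w_i,C_i)$ by $1-2\theta$ would decrease $\psi_i(z_i^{(k)};w_i,C_i)$, and $\gamma_i=1$ otherwise. Replace $(w_i,C_i)$ by

$$\gamma_i\Big(w_i+\frac{r_ie_i}{\|e_i\|_{w_i}},\ \ C_i+2\kappa r_iM_i(w_i)\Big). \tag{6}$$

Increase $k$ and return to Step 1.

**Step 3:** If $P_k(z^{(k)})\le2\Gamma$, put $z=z^{(k)}$. Otherwise let $z$ be a point of the segment $[z^{(k-1)},z^{(k)}]$ with $P_k(z)=2\Gamma$. Return $z$ and the numbers $b_i=\frac14\langle z_i-w_i,C_i^{-1}(z_i-w_i)\rangle$.

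Step 1 is one query. Indeed, if $x$ minimizes (2) and $z_i=\lambda_i+D_ig_i(x)$, then $x$ minimizes $L(\cdot,z)$. Hence $h(z)=-L(x,z)$ and $\nabla h(z)=-g(x)$. For positive definite $D_i$, this says that $z$ minimizes $h(z)+\frac12\sum_i\langle z_i-\lambda_i,D_i^{-1}(z_i-\lambda_i)\rangle$.

Step 2 treats each constraint separately and does not involve $f$. Like the update in [8], it has a floor and a ceiling. Here both are relative to the current center, which can grow quickly but can shrink only slowly.

**Lemma 2.** *At every iteration $k$ that is reached,*

$$H(z^{(k-1)})+P_k(z^{(k-1)})\le\Gamma,\qquad P_k(z^{(k-1)})\le2\Gamma. \tag{7}$$

*For each $i$, the values of $r_i$ used so far sum to at most $15\nu\Lambda$, and*

$$\langle s,C_is\rangle\le\langle s,w_i\rangle\langle s,U_i\rangle\qquad(s\in K_i^*). \tag{8}$$

*If Step 2 is executed, then $G_{k+1}\le G_k$ and*

$$\tfrac34G_k-H(u)\le2\sum_{i\in S}\langle\rho_i,u_i\rangle+\frac{G_k-G_{k+1}}\theta. \tag{9}$$

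**Proof.** We omit the index $i$ when working in one block. Lemma 1 and induction on (6) give

$$C\succeq\kappa M(w),\qquad \langle s,Cs\rangle\le\kappa\Big(1+2\sum r\Big)\langle s,w\rangle\langle s,U\rangle, \tag{10}$$

where the sum is over the preceding iterations.

Fix $z=z_i^{(k)}$ and regard $\psi$ as a function of $(w,C)$. It is jointly convex. The new pair (6) is the midpoint of

$$(2\gamma-1)(w,C)\qquad\text{and}\qquad\big(w+te,\ C+4\gamma\kappa rM(w)\big),\quad t=2\gamma r/\|e\|_w .$$

Moving to the second pair does not increase $\psi$. This is clear if $r=0$. Otherwise (10), Lemma 1 and $\|e\|_U\le1$ give $t\langle e,C^{-1}e\rangle\le2r/\kappa\le v$. So the change is at most

$$t\big(-2v+t\langle e,C^{-1}e\rangle+\alpha\big)\le t(\alpha-v)\le0 .$$

For the first pair, put $a=\langle z,C^{-1}z\rangle$ and $d=\langle w,C^{-1}w\rangle+\alpha\ell(w)$. For $\tau>0$,

$$\psi(z;\tau w,\tau C)=a/\tau-2\langle z,C^{-1}w\rangle+\tau d .$$

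By convexity and the choice of $\gamma$, the update decreases $\psi$ by an amount $\delta\ge\theta\max(0,\,d-a/(1-2\theta))$. Consequently

$$\delta\ge0,\qquad d-a\le2\theta d+\delta/\theta,\qquad \sum_i\delta_i\le G_k-G_{k+1}. \tag{11}$$

Since $\|\bar y_i-U_i\|_{U_i}\le5\nu$, we have $P_0(\bar y)\le26m\nu^2/\kappa$. This proves (7) for $k=0$. Whenever the test in Step 1 is not met,

$$0<P_k(z^{(k)})<2G_k. \tag{12}$$

Together with (11), this proves (7) by induction.

By (7), $\ell(w)\le2\Gamma/\alpha\le e^\Lambda$. Thus (5) gives $F(w)\ge F(U)-\nu\Lambda$. On the other hand, by (3) and (4) each update changes $F(w)$ by at most $-r/2+2\nu\theta$. Therefore

$$\sum r\le2\nu\Lambda+4\nu\theta N\le15\nu\Lambda .$$

Now (8) follows from (10) and the choice of $\kappa$.

Finally, $\nabla H(z^{(k)})=-2\rho$, and in each block $\psi-2\langle\rho,z\rangle=d-a$. Convexity of $H$ gives

$$G_k-H(u)\le2\langle\rho,u\rangle+\sum_i(d_i-a_i).$$

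By (10) and Lemma 1, $d\le(\sqrt\nu/\kappa+\alpha)\ell(w)\le2\nu\ell(w)/\kappa$. By (12), $\sum_i\ell_i(w_i)\le2G_k/\alpha$. Hence $2\theta\sum_id_i\le G_k/4$, and (11) yields (9). ∎

The first term on the right of (9) involves only binding constraints. This is why the number of iterations will depend on $m$ only through $\Lambda$.

**Lemma 3.** *Any output of the inner algorithm satisfies*

$$H(z)+\sum_ib_i\le0,\qquad 0\preceq z_i+b_iU_i\preceq2e^\Lambda U_i\quad\text{for all }i. \tag{13}$$

*If $\ell_i(u_i)\le128\nu$ for all $i$ and $H(u)\le-\frac1{16}$, the algorithm does not fail.*

**Proof.** By (7), the point $z$ in Step 3 exists, and $H+P_k\le\Gamma$ on the segment used there. In both cases of Step 3 we therefore have $H(z)+\frac12P_k(z)\le0$ and $P_k(z)\le2\Gamma$. This gives the first inequality in (13).

For $s\in K_i^*$, (8) and the Cauchy–Schwarz inequality give

$$|\langle s,z_i-w_i\rangle|\le\sqrt{4b_i\langle s,w_i\rangle\langle s,U_i\rangle}\le\langle s,w_i+b_iU_i\rangle .$$

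Hence $0\preceq z_i+b_iU_i\preceq2(w_i+b_iU_i)$. Since $\ell_i(w_i+b_iU_i)\le P_k(z)/\alpha\le e^\Lambda$, the rest of (13) follows from (5).

Suppose now that the additional hypotheses hold and the algorithm fails. Call an execution of Step 2 *quiet* if

$$\sum_{i\in S}r_i\le\omega:=2^{-15}\kappa/\nu .$$

By Lemma 2, at most $15p\nu\Lambda/\omega=\frac{15}{16}\Lambda/\theta$ executions are not quiet.

In a quiet execution, every $i\in S$ has $r_i<\frac12$, and so $v_i\le\alpha+2r_i/\kappa$. Also $\langle\rho_i,u_i\rangle\le\ell_i(u_i)(v_i+\alpha)$. Therefore

$$2\sum_{i\in S}\langle\rho_i,u_i\rangle\le512p\nu\alpha+512\nu\omega/\kappa=\tfrac3{64}.$$

Since $G_k>0$, inequality (9) now gives

$$G_{k+1}+\tfrac1{32}\le(1-\theta/2)\big(G_k+\tfrac1{32}\big).$$

The sequence $G_k$ is nonincreasing, with $G_0\le\Gamma$ and $G_N>0$. So at most $(2/\theta)\log(32\Gamma+1)\le2\Lambda/\theta$ executions are quiet. The total is less than $3\Lambda/\theta\le N$, a contradiction. ∎

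To use Lemma 3 we need points $U_i$ that are large compared with $u_i$ and can be added to a multiplier at small cost in $h$. A *state at level $\eta$* consists of points $\bar y,y^1,\dots,y^m\in K$ and $U_i\in\operatorname{int}K_i$ such that, for every $i$,

$$h(\bar y)\le h^*+\eta,\quad h(y^i)\le h^*+\eta,\quad U_i\preceq y^i,\quad \bar y_i\preceq4U_i,\quad \ell_{U_i}(u_i)\le128\nu. \tag{14}$$

By assumption 4, the choice $\bar y=y^i=z^0$, $U_i=z^0_i$ is a state at level $\eta_0$.

Given an output $(z,b)$ of the inner algorithm, put $B=\sum_ib_i$ and define its *repair* $y$ and the vectors $\xi_j$ by

$$y=\frac{z+\sum_ib_iy^i}{1+B},\qquad \xi_j=\frac{z_j+b_jU_j}{1+B}.$$

By (13) and (14), we have $0\preceq\xi_j\preceq y$ and $\xi_j\preceq2e^\Lambda U_j$. In particular $y\in K$.

One outer iteration is as follows. All its calls to the inner algorithm use the $U_i$ and $\bar y$ of the given state.

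**Step A:** For $k=1,\dots,15$, call the inner algorithm with $H=(h-t_k)/\eta$, where $t_k=h(\bar y)-k\eta/16$. Among $\bar y$ and the repairs of the outputs, let $\bar y'$ have the least value of $h$.

**Step B:** Do the following for all $j$ in parallel. Start from

$$V=V^0=\tfrac14(U_j+\bar y_j'),\qquad Y=\tfrac14(y^j+3\bar y').$$

Call the inner algorithm with

$$H(z)=\frac12\Big[\frac{h(z)-h(\bar y')}\eta+1-\frac{\ell_V(z_j)}{64\nu}\Big]. \tag{15}$$

If it returns an output, form $y$ and $\xi_j$, put $\tau=8\nu/\ell_V(\xi_j)$, and set

$$\hat V=V^0+\tfrac12\tau\xi_j,\qquad \hat Y=\tfrac14(y^j+\bar y')+\tfrac12\big((1-\tau)\bar y'+\tau y\big).$$

Replace $(V,Y)$ by $\big(10\nu(V,Y)+(\hat V,\hat Y)\big)/(10\nu+1)$ and call the inner algorithm again with (15). At the first failure, put $U_j'=V$ and $y'^j=Y$.

The update of $V$ is a Frank–Wolfe step on the barrier $F_j$, of the kind analyzed in [16].

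**Lemma 4.** *The primed quantities form a state at level $\eta/2$. For each $j$, Step B makes at most $8\nu\Lambda+1$ calls.*

**Proof.** Every call has $H(\bar y)\le1$, as required. We first show that

$$h(\bar y')\le h^*+\eta/8. \tag{16}$$

If $\bar y$ does not already satisfy this bound, then some $t_k$ lies in $[h^*+\eta/16,\,h^*+\eta/8]$. By Lemma 3 that call succeeds, with $h(z)\le t_k-B\eta$. Since $h(y^i)\le t_k+\eta$, convexity gives $h(y)\le t_k$. This proves (16).

Consider a successful call in Step B, and put $\sigma=\ell_V(\xi_j)/(64\nu)$. By (13), (15) and $h(y^i)\le h(\bar y')+\eta$,

$$\frac{h(y)-h(\bar y')}\eta\le\frac{\ell_V(z_j)/(64\nu)-1-2B+B}{1+B}\le\sigma-1 .$$

The left side is at least $-\frac18$ by (16). Hence $\sigma\ge\frac78$, and $\tau=1/(8\sigma)$ lies in $(0,1)$. Moreover

$$h\big((1-\tau)\bar y'+\tau y\big)\le h(\bar y')+\tau\sigma\eta\le h^*+\eta/4 .$$

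It follows that the starting pair and every pair $(\hat V,\hat Y)$ satisfy

$$h(Y)\le h^*+\eta/2,\qquad V\preceq Y,\qquad V^0\preceq V\preceq(1+4e^\Lambda)V^0. \tag{17}$$

These conditions are convex, so they hold throughout Step B.

We have $\ell_V(\hat V)=\ell_V(V^0)+4\nu\in[4\nu,5\nu]$. Put $t=\ell_V(\hat V)/(10\nu)\in[0.4,0.5]$. By (3) and (4), an update changes $F_j(V)$ by at most

$$-t+t^2+\nu\log\big(1+\tfrac1{10\nu}\big)\le-0.14 .$$

By (17) the total decrease is at most $\nu\log(1+4e^\Lambda)$. So there are at most $8\nu\Lambda$ successful calls.

At the failure, Lemma 3 gives $H(u)>-\frac1{16}$. Since $h(u)\le h(\bar y')$, this implies $\ell_V(u_j)<72\nu$. The other conditions in (14) follow from (16), (17) and $\bar y_j'\preceq4V^0$. ∎

**Theorem 1.** *Let NLP satisfy assumptions 1–4, and let $0<\varepsilon\le\eta_0/2$. In*

$$O\big(p\,\nu^4\log^3(2m\nu)\,\log(\eta_0/\varepsilon)\big)$$

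*rounds of at most $m$ queries each, the algorithm finds $\bar y\in K$ with $h(\bar y)\le h^*+\varepsilon$. The implied constant is absolute. The minimizer $x$ of $L(\cdot,\bar y)$ satisfies $\|x-x^*\|^2\le2\varepsilon/\mu$.*

**Proof.** Apply Lemma 4 a total of $\lceil\log_2(\eta_0/\varepsilon)\rceil$ times. A value of $h$ costs one query with all $D_i=0$, so each outer iteration takes $O(\nu\Lambda N)=O(p\nu^4\Lambda^3)$ rounds. For the last claim, strong convexity gives

$$-h(\bar y)+\tfrac\mu2\|x-x^*\|^2\le L(x^*,\bar y)\le f(x^*)=-h^* .\qquad∎$$

Since interior-point methods depend on $\sqrt m$, one might expect $\sqrt p$ in Theorem 1. We now show that this is impossible. The construction hides the binding constraints along a chain. At each link the nonbinding constraints together offer a shortcut, which is too expensive to replace the chain at the optimum but is cheap under a quadratic penalty. The use of hidden random directions follows [9, 15]. The shortcuts resemble the parallel paths in the hard examples for electrical flow methods [2].

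Let $p$ be large and $m=p^{20}$. Write $x=(x_1,\dots,x_m)$, with each $x_i$ of dimension $p^6$, and take the constraints $\|x_i\|\le1$. Thus $g_i(x)=-(1,x_i)$, each $K_i$ is a second-order cone, and $\nu=2$.

Choose distinct indices $i_1,\dots,i_p$ uniformly at random. Given these, choose independently a uniform unit vector $v_j$ in block $i_j$ and a uniform unit vector $d_j$ in the whole space, for $j=1,\dots,p$. We call $(i_j,v_j,d_j)$ *link $j$*. With $\mu=1/m$, define

$$c_j=v_j+p^6(d_1+\dots+d_j),$$

$$Z_k=\Big\{\zeta:\ \|\zeta\|\le2p,\ \ \langle c_j,\zeta\rangle\ge1-\frac j{2p}\ \text{ for }j\le k\Big\},$$

$$f(x)=\frac\mu2\|x\|^2-\min_{\zeta\in Z_p}\langle\zeta,x\rangle. \tag{18}$$

We use two standard estimates for a uniform unit vector $v\in\mathbb R^q$ [14]. For fixed $\zeta$, the probability that $|\langle v,\zeta\rangle|>t\|\zeta\|$ is at most $2e^{-\Omega(qt^2)}$. The projection of $v$ on a fixed $k$-dimensional subspace has length within a factor 2 of $\sqrt{k/q}$, except with probability $2e^{-\Omega(k)}$.

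Call the instance *regular* if every block of every $d_j$ has norm at most $2p^{-10}$. This has probability $1-o(1)$. In a regular instance every block of $c_j-v_j$ has norm at most $2p^{-3}$. Consequently $\zeta^\circ=v_1+\dots+v_p$ lies in $Z_p$, and $f$ is finite and strongly convex.

**Lemma 5.** *In a regular instance the binding constraints are exactly $i_1,\dots,i_p$. All other blocks have $\|x_i^*\|\le4p^{-2}$, and $\langle v_p,x^*\rangle\ge1-8p^{-2}$.*

**Proof.** Let $(x^*,\zeta^*)$ be a saddle point of $\frac\mu2\|x\|^2-\langle\zeta,x\rangle$ over the feasible $x$ and $\zeta\in Z_p$. Then $x_i^*=\zeta_i^*/\max(\mu,\|\zeta_i^*\|)$, and $\zeta^*$ minimizes $\langle\cdot,x^*\rangle$ over $Z_p$. Hence

$$\sum_i\|\zeta_i^*\|\le\langle\zeta^*,x^*\rangle+m\mu\le\langle\zeta^\circ,x^*\rangle+1\le p+1. \tag{19}$$

So the ball in $Z_p$ is inactive, and $x^*=\sum_jt_jc_j$ with $t_j\ge0$.

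Every block of $x^*-\sum_jt_jv_j$ has norm at most $2p^{-2}\max_jt_j$. Feasibility of $x^*$ gives $\max_jt_j\le2$, so these norms are at most $4p^{-2}$. This proves the claim about the other blocks.

By (19), $\langle v_j,\zeta^*\rangle\ge\frac12-2p^{-3}(p+1)>\mu$. Thus $\|x^*_{i_j}\|=1$ for every $j$. It follows that $t_p\ge1-4p^{-2}$, which gives the last claim. ∎

A query minimizes $f$ plus a convex quadratic that is separable over the blocks. After absorbing $\frac\mu2\|x\|^2$, the quadratic is $\frac12\langle x,Q^{-1}x\rangle+\langle a,x\rangle$ up to a constant, with $Q$ block diagonal and positive definite. By the minimax theorem, the answer is

$$x=Q(\zeta-a),\qquad f(x)=\tfrac\mu2\|x\|^2-\langle\zeta,x\rangle, \tag{20}$$

where $\zeta$ minimizes $\varphi(\zeta)=\langle\zeta-a,Q(\zeta-a)\rangle$ over $Z_p$.

**Lemma 6.** *Let $k\ge0$, $t\ge1$ and $k+t\le p$. Condition on the first $k$ links and fix any query. The probability that the instance is regular and that $\varphi$ has different minimizers over $Z_{k+t}$ and $Z_p$ is at most $(2/p)^t+e^{-\Omega(p)}$.*

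**Proof.** Let $\sigma_i$ be the $p$-th smallest eigenvalue of block $i$ of $Q$. Let $E_i$ be the span of $p$ orthonormal eigenvectors for its $p$ smallest eigenvalues. Call the $m/p$ blocks with the least $\sigma_i$ *soft*, and let $\bar\sigma$ be the largest $\sigma_i$ among them. The sum $E$ of the spaces $E_i$ over the soft blocks has dimension $m$, and $Q\preceq\bar\sigma I$ on $E$.

The probability that $i_{k+1},\dots,i_{k+t}$ are all soft is at most $(2/p)^t$. Condition on all the indices, and suppose that $i_j$ is not soft for some fixed $j$ with $k<j\le k+t$.

Put $\delta=1/(16p)$. Let $\hat\zeta$ minimize $\varphi$ over the points of $Z_k$ with $\|\zeta\|^2\le4p^2-\delta^2$, and let $\zeta'$ minimize $\varphi$ over $Z_j$. If one of these sets is empty, which cannot happen in a regular instance, take its minimizer to be zero. Let $E'$ consist of the vectors in $E$ orthogonal to $\hat\zeta$, to $\nabla\varphi(\hat\zeta)$, to every $v_l$, and to every $d_l$ with $l\ne k+1$. Then $\dim E'\ge m/2$.

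The point $\hat\zeta$ depends only on the first $k$ links, $\zeta'$ depends only on the first $j$, and $E'$ does not depend on $d_{k+1}$. So the following hold except with probability $e^{-\Omega(p)}$:

- (a) $|\langle v_l,\hat\zeta\rangle|\le\delta$ and $p^6|\langle d_l,\hat\zeta\rangle|\le\delta$ for $l>k$, and the same bounds hold for $\zeta'$ when $l>j$;
- (b) the projection of $v_j$ on $E_{i_j}$ has length at most $2p^{-5/2}$;
- (c) the projection of $d_{k+1}$ on $E'$ has length at least $p^{-3}/3$.

Assume (a)–(c) and regularity. We show that $\zeta'\in Z_p$. Since $Z_p\subseteq Z_{k+t}\subseteq Z_j$, this proves the lemma.

Let $\Delta$ have length $\delta$ and the direction of the projection in (c). Then $\langle c_l,\Delta\rangle=0$ for $l\le k$, and $\langle c_l,\Delta\rangle\ge p^2/48$ for $l>k$. With $c_0=v_0=0$, (a) gives, for $l>k$,

$$\langle c_l,\hat\zeta\rangle\ge\langle c_k-v_k,\hat\zeta\rangle-(p+1)\delta\ge-2p-1 .$$

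Also $\|\hat\zeta+\Delta\|^2\le4p^2$. Thus $\hat\zeta+\Delta\in Z_p$ for large $p$, and

$$\varphi(\zeta')\le\varphi(\hat\zeta+\Delta)\le\varphi(\hat\zeta)+\bar\sigma\delta^2 .$$

Let $\pi\ge0$ be a multiplier for the ball constraint defining $\hat\zeta$. It exists because $\zeta^\circ$ satisfies the linear constraints and lies strictly inside that ball. Then $\hat\zeta$ minimizes $\varphi+\pi\|\cdot\|^2$ subject to the first $k$ linear constraints. Using complementary slackness,

$$\langle\zeta'-\hat\zeta,(Q+\pi I)(\zeta'-\hat\zeta)\rangle\le\varphi(\zeta')-\varphi(\hat\zeta)+\pi\big(\|\zeta'\|^2-\|\hat\zeta\|^2\big)\le(\bar\sigma+\pi)\delta^2 .$$

The orthogonal complement of $E_{i_j}$ in block $i_j$ is invariant under $Q$, and there $Q\succeq\bar\sigma I$. So the component of $\zeta'-\hat\zeta$ in that subspace has length at most $\delta$. With (a) and (b), for large $p$,

$$\langle v_j,\zeta'\rangle\le\delta+\delta+4p\cdot2p^{-5/2}\le3\delta .$$

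Therefore, for $l>j$,

$$\langle c_l,\zeta'\rangle\ge\langle c_j,\zeta'\rangle-4\delta-(l-j)\delta\ge1-\frac j{2p}-8(l-j)\delta=1-\frac l{2p}.$$

Hence $\zeta'\in Z_p$. ∎

**Theorem 2.** *Fix an integer $\beta\ge1$ and let $p$ be sufficiently large. Consider any randomized algorithm that knows the $m=p^{20}$ ball constraints, has access to $f$ only through queries, and uses at most $(p-1)/(40\beta+4)$ rounds of at most $m^\beta$ queries each. There is a regular instance (18), with exactly $p$ binding constraints, on which its output $x$ satisfies $\|x-x^*\|>\frac12$ with probability at least $0.9$.*

**Proof.** Put $t=40\beta+4$ and fix the algorithm's random choices. Consider a modified run in which the queries of round $s$ are answered by (20) with $Z_{st}$ in place of $Z_p$, and by zero if $Z_{st}$ is empty. In this run the queries of round $s$ depend only on the first $(s-1)t$ links.

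By Lemma 6 and a union bound, the probability that the instance is regular and some answer differs from the true one is at most

$$p^{20\beta+1}\big((2/p)^t+e^{-\Omega(p)}\big)=o(1).$$

So with probability $1-o(1)$ the instance is regular and the two runs coincide.

The output $x$ of the modified run depends only on the first $p-1$ links. Hence $\langle v_p,x\rangle\le\|x_{i_p}\|/10$ with probability $1-o(1)$. But by Lemma 5, $\|x-x^*\|\le\frac12$ would imply $\|x_{i_p}\|\le\frac32$ and $\langle v_p,x\rangle\ge\frac12-8p^{-2}$, which contradicts that inequality.

The estimates are uniform in the algorithm's random choices. Averaging over those choices and over the regular instances completes the proof. ∎

## Conclusions

The two theorems match, up to logarithmic factors, on the regular instances (18). By (19), assumption 4 holds there with $z_i^0=(4p,0)$ and $\eta_0=6p^2m$. Theorem 1 with $\varepsilon=\mu/8$ then locates $x^*$ to within $\frac12$ in $O(p\log^4p)$ rounds, while Theorem 2 requires $\Omega(p)$.

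Suppose instead that the nonbinding constraints are deleted. A query can then minimize a multiple of $f$ plus the quadratic model of the barrier $-\sum_j\log(1-\|x_{i_j}\|^2)$, whose parameter is $p$. This is the step of proximal path following [12], which halves its error bound in $O(\sqrt p)$ steps. Started at the centers of the balls, it reaches the same accuracy in $O(\sqrt p\log p)$ queries.

Thus, for bounded $\nu$ and apart from logarithms, nonbinding constraints can raise the number of rounds from $\sqrt p$ to $p$, even when they are far from binding. Under assumptions 1–4 they can raise it no further. In particular, a strictly convex quadratic program with convex quadratic constraints that satisfies assumptions 3 and 4 is solved to dual error $\varepsilon$ in $O(p\log^3(2m)\log(\eta_0/\varepsilon))$ rounds in which every query is a linear system.

These results have limits. Theorem 1 bounds sequential rounds, not total work, and it concerns the algorithm given here, not the exponential update of [8]. Its constants and its power of $\nu$ have not been optimized. Theorem 2 uses a nonsmooth objective known only through queries, and constraints of large dimension. It gives no lower bound for explicitly given quadratic programs.

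---

1. Bhatia, R., *Positive Definite Matrices*, Princeton University Press, 2007.

2. Christiano, P., J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng, "Electrical Flows, Laplacian Systems, and Faster Approximation of Maximum Flow in Undirected Graphs," Proc. STOC, 2011.

3. Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," J. ACM, Vol. 42, 1995.

4. Daubechies, I., R. DeVore, M. Fornasier and C. S. Güntürk, "Iteratively Reweighted Least Squares Minimization for Sparse Recovery," Comm. Pure Appl. Math., Vol. 63, 2010.

5. Deza, A., E. Nematollahi and T. Terlaky, "How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds," Math. Programming, Vol. 113, 2008.

6. Graur, A., H. Jiang and A. Sidford, "Sparse Submodular Function Minimization," Proc. FOCS, 2023; arXiv:2309.16632.

7. Lee, Y. T. and A. Sidford, "Path Finding Methods for Linear Programming," Proc. FOCS, 2014.

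8. Murphy, F. H., "Improved Convergence Rate Results for a Class of Exponential Penalty Functions," Discussion Paper 115, Center for Mathematical Studies in Economics and Management Science, Northwestern University, 1974.

9. Nemirovski, A., "On Parallel Complexity of Nonsmooth Convex Optimization," J. Complexity, Vol. 10, 1994.

10. Nesterov, Yu. and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

11. Song, Z. and R. Zhang, "A Matrix Lee–Sidford Barrier and Faster Semidefinite Programming," arXiv:2611.30757, 2026.

12. Tran-Dinh, Q., A. Kyrillidis and V. Cevher, "An Inexact Proximal Path-Following Algorithm for Constrained Convex Minimization," SIAM J. Optimization, Vol. 24, 2014.

13. Tseng, P. and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," Math. Programming, Vol. 60, 1993.

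14. Vershynin, R., *High-Dimensional Probability*, Cambridge University Press, 2018.

15. Woodworth, B. and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives," Advances in Neural Information Processing Systems 29, 2016.

16. Zhao, R. and R. M. Freund, "Analysis of the Frank–Wolfe Method for Convex Composite Optimization Involving a Logarithmically-Homogeneous Barrier," Math. Programming, Vol. 199, 2023.
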